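# μLinProd: The Exact Regret–Confidence Tradeoff for Online DNN Partitioning via Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning where to split a deep neural network (DNN) between a mobile device and an edge server is a linear bandit problem with $K$ partition points and $d$ features. Zhang, Chen and Xu bound its regret over $T$ frames by $\max\{O(T^{0.5+\mu}\log(T/\delta)),O(T^{1-\mu})\}$ with probability $1-\delta$, where $\mu$ controls exploration. This paper finds the best possible guarantee of this kind, including its leading constants. Given an exploration budget $B=T^{1-\mu}$ and no knowledge of $\delta$, our algorithm has regret, to leading order and for unit noise, at most

$$B+\frac{dT}{2B}\Big(\sqrt{\ln\lceil K/d\rceil}+\sqrt{\ln(1/\delta)}\Big)^2 .$$

We also prove a converse. When $d$ is large compared with $\ln^5K$, there is a problem on which the worst-case regret quantiles of every algorithm lie, to leading order, above one of these curves. These curves therefore describe the whole optimal tradeoff between confidence levels.

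## 1 Introduction

Many mobile devices are too slow to run a modern DNN, and many wireless links are too slow to upload its input. Collaborative inference runs the first layers on the device and the remaining layers on an edge server. The best partition point depends on network and server conditions that the device cannot observe directly.

Zhang, Chen and Xu [1] proposed learning this point from delay feedback. Their algorithm, μLinUCB, forces an offloading decision every $T^\mu$ frames. Their main theorem states that, with probability at least $1-\delta$,

$$R(T)\le\max\{O(T^{0.5+\mu}\log(T/\delta)),\,O(T^{1-\mu})\}.\tag{1}$$

Better orders are known. For a prescribed $\delta$, regret of order $\sqrt{dT\log(K/\delta)}$ is attainable up to iterated logarithms or lower-order terms [2, 3]. The powers of $T$ in the tradeoff between expected regret and tail risk are also known [4]. We determine the tradeoff itself, as a function of $d$, $K$, $T$ and $\delta$.

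### 1.1 Numerical Insights

Write

$$H=\ln\lceil K/d\rceil,\qquad s_\delta=\sqrt H+\sqrt{\ln(1/\delta)},\qquad F_B(s)=B+\frac{dT}{2B}s^2 .$$

The best budget for a single $\delta$ gives $\min_BF_B(s_\delta)=\sqrt{2dT}\,s_\delta$. An algorithm tuned for $\delta_0$ exceeds this value at another level $\delta$ by the following factor.

| $s_\delta/s_{\delta_0}$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Factor | 2.125 | 1.25 | 1 | 1.25 | 2.125 |

These numbers come from the leading-order formula, not from measurements. Section 4 shows that no algorithm that is optimal at $\delta_0$ can improve them.

### 1.2 Why All Confidence Levels?

A deployed learner has one regret distribution, which determines both its usual performance and its rare failures. More exploration costs more on a typical run, but makes it less likely that a good partition point is overlooked. A separate algorithm for each $\delta$ does not tell us which guarantees can hold together. The parameter $\mu$ in (1) raises exactly this question.

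### 1.3 Our Contribution

(1) We give an algorithm, μLinProd, that attains the curve $F_B(s_\delta)$ without knowing $\delta$ (Theorem 1). In particular, it replaces the first term of (1) by $O(T^\mu\log(e/\delta))$.

(2) We show that on one fixed problem, the guarantees of every algorithm are dominated, to leading order, by a single curve $F_B$ (Theorem 2). To our knowledge this characterization is new even for independent arms.

(3) We obtain the minimax high-probability regret $(1+o(1))\sqrt{2dT}\,s_\delta$ and the exact price of tuning for the wrong confidence level (Corollary 1).

(4) We show that the tail decay rate $2B/(dT)$ is optimal in every dimension, including small ones (Theorem 3).

## 2 System Architecture

### 2.1 Deep Neural Network Partition

There are $K\ge2$ partition points. Point $p$ has a known front-end delay $f_p$ and a known feature vector $x_p\in\mathbb R^d$. Its mean end-to-end delay is $D_p=f_p+x_p^\top\theta$, with $\theta$ unknown. On-device processing has $x_p=0$ and reveals nothing about $\theta$. We call the list $(f_p,x_p)_p$ a *partition problem*.

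Let $p^*$ minimize $D_p$, and put $\Delta_p=D_p-D_{p^*}$.

### 2.2 Edge Offloading Delay Feedback

At frame $t$ the device selects $p_t$. If $x_{p_t}\neq0$, it observes $y_t=x_{p_t}^\top\theta+\eta_t$. The regret is $R(T)=\sum_{t\le T}\Delta_{p_t}$. We make two assumptions.

(i) Given the past and $p_t$, the noise satisfies $\mathbb E e^{u\eta_t}\le e^{u^2/2}$ for all real $u$.

(ii) All gaps are at most a known number $\bar\Delta\ge1$.

Both follow from the assumptions of [1] when delay is measured in units of the noise parameter. For noise parameter $\sigma$, the second term of $F_B$ is multiplied by $\sigma^2$. We do not use key-frame labels, so the bounds hold for every key-frame pattern.

Constants in $O(\varepsilon)$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. Matrix inverses are taken on the span of the relevant features, and $\|x\|_W^2=x^\top Wx$.

## 3 The Learning Module

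### 3.1 μLinUCB and its Limitation

**Limitation #1:** The confidence width of μLinUCB depends on $\delta$. Its forced samples follow a schedule that does not depend on how costly or informative they are.

**Limitation #2:** The usual replacement is exponential weights with an optimistic bonus [5, 6]. With one learning rate, its bound is linear in $\ln(1/\delta)$. When $H>0$, the optimal curve is strictly concave in $\ln(1/\delta)$.

**Limitation #3:** Treating all points as separate experts costs $\ln K$ rather than $\ln(K/d)$. This changes the leading term when $K$ is polynomial in $d$.

### 3.2 μLinProd

**Mitigation #1:** We give each point a bonus proportional to the variance of its delay estimate. The total bonus paid is about $B$.

**Mitigation #2:** We run the Prod update [7] at several learning rates at once, as in [8, 9]. The analysis can then use the rate that suits $\delta$.

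**Mitigation #3:** We divide the points into order $d$ groups. Prod operates within groups, and a Tsallis-entropy rule [10] chooses between them. A two-level construction of this type appears in [11].

Let $1/\varepsilon$ be a sufficiently large integer, and set

$$\gamma=\frac{2B}{dT},\qquad M=1+\sqrt{2\ln\frac2{\varepsilon\gamma}},\qquad \rho=\frac{\varepsilon^2}M,\qquad \xi=\frac{\gamma dM}\varepsilon,\qquad n_0=\Big\lfloor\frac{\varepsilon B}{\bar\Delta}\Big\rfloor .$$

For a distribution $\pi$ on points, let $V(\pi)=\sum_p\pi_px_px_p^\top$. The Kiefer–Wolfowitz theorem [2, Ch. 21] gives, for every finite set of features, a distribution $\nu$ on that set with $\max_p\|x_p\|^2_{V(\nu)^{-1}}\le d$.

**Algorithm 1: μLinProd**

*Warm-up.*

1. Play a multiset of $n_0$ points whose design matrix has full rank on the feature span, and whose determinant cannot be increased by replacing one point. Compute the least-squares estimate $\tilde\theta$ and the resulting estimated gaps $\tilde\Delta_p$.
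2. Keep $\mathcal A=\{p:\tilde\Delta_p\le2\rho\}$, and let $\nu$ be a Kiefer–Wolfowitz design on $\mathcal A$.
3. Split $\mathcal A$ as evenly as possible into $m=\min\{|\mathcal A|,\lceil\varepsilon^2d\rceil\}$ groups $\mathcal A_i$. Put $\kappa=\varepsilon\gamma\sqrt m$.
4. Set $w(p,\alpha)=1$ for $p\in\mathcal A$ and $\alpha\in\{\varepsilon\gamma,2\varepsilon\gamma,\dots,\gamma\}$.

*Each later frame $t$.*

5. In each group, form the distribution $q_p\propto\sum_\alpha\alpha w(p,\alpha)$.
6. Choose the distribution $P$ on groups that minimizes
$$\sum_iP_i\sum_{n_0<t'<t}g_{t',i}-\frac2\kappa\sum_i\sqrt{P_i}.$$
Put $\pi_p=P_iq_p$ for $p\in\mathcal A_i$.
7. Draw $p_t$ from $(1-\xi)\pi+\xi\nu$. Let $Y_t$ be $y_t-x_{p_t}^\top\tilde\theta$ clipped to $[-M,M]$, or $0$ if $x_{p_t}=0$.
8. Put $V=V((1-\xi)\pi+\xi\nu)$, $\bar x=\sum_p\pi_px_p$ and $\bar x_i=\sum_{p\in\mathcal A_i}q_px_p$. For $p\in\mathcal A_i$, compute
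$$v_{t,p}=\max\{\|x_p-\bar x\|^2_{V^{-1}},\|x_p-\bar x_i\|^2_{V^{-1}}\},$$
$$\ell_{t,p}=\tilde\Delta_p+(x_p-\bar x)^\top V^{-1}x_{p_t}Y_t-\frac\gamma2v_{t,p},\qquad g_{t,i}=\sum_{p\in\mathcal A_i}q_p\ell_{t,p}.$$
9. For $p\in\mathcal A_i$, multiply $w(p,\alpha)$ by $1+\alpha(g_{t,i}-\ell_{t,p})$.

#### Theoretical Performance Guarantee

**Theorem 1.** *Consider any partition problem satisfying (i) and (ii), and let $T\ge3$. For every $\delta\in(0,1)$ such that*

$$C_\varepsilon\bar\Delta\,d\ln(K/\delta)\ln T\le B\le\frac T{C_\varepsilon\sqrt{\ln T}},\tag{2}$$

*the regret of μLinProd satisfies, with probability at least $1-\delta$,*

$$R(T)\le(1+O(\varepsilon))\,F_B(s_\delta+C_\varepsilon).$$

*Proof.* See Appendix A. ∎

Fix the problem and $\varepsilon$, and take $B=T^{1-\mu}$ with $0<\mu<1$. For large $T$, Theorem 1 gives

$$R(T)=O\big(T^{1-\mu}+T^\mu\log(e/\delta)\big)$$

for $\ln(1/\delta)$ up to order $T^{1-\mu}/\ln T$. This includes every $\delta$ for which (1) is sublinear in $T$.

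#### Handling Unknown $T$

The horizon enters the algorithm only through $\gamma$. If the stream actually has $T'$ frames, the same proof applies with the first term of $F_B$ replaced by $B\max\{1,T'/T\}$. The second term is unchanged.

#### Complexity Analysis

The two designs are computed once. Each later frame needs $O(Kd^2+d^3+K/\varepsilon)$ arithmetic operations and one scalar root search for step 6. The memory requirement is $O(Kd+d^2+K/\varepsilon)$. Both are linear in the number of partition points.

## 4 Optimality Results

### 4.1 Setup

In this section the noise is standard Gaussian and $\bar\Delta=2$. A parameter $\theta$ is *admissible* if all its gaps are at most $2$. For a given problem, horizon and possibly randomized algorithm, define

$$Q(\delta)=\inf\{r:\ \mathbb P_\theta(R(T)>r)\le\delta\text{ for every admissible }\theta\}.$$

Thus $Q(\delta)$ is the best bound of the form (1) that is true for this algorithm.

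### 4.2 Results and Discussions

#### The Whole Tradeoff

**Theorem 2.** *Suppose $K\ge d+1$ and $d\ge C_\varepsilon\ln^5K$. There is a partition problem with $K$ points in $\mathbb R^d$, including on-device processing, with the following property. For every $T\ge200d$ and every algorithm, there is one $B>0$ such that*

$$Q(\delta)\ge(1-O(\varepsilon))\min\{F_B(s_\delta-C_\varepsilon),\,T/10\}\qquad\text{for all }\delta\le e^{-C_\varepsilon^2}.$$

*Proof.* See Appendix B. ∎

The same $B$ serves all confidence levels. An algorithm therefore cannot follow one curve for moderate $\delta$ and a better one for very small $\delta$. To leading order, the budget is the only design choice that affects these worst-case guarantees.

#### Tuning for One Confidence Level

**Corollary 1.** *Let $K\ge d+1$, and consider a limit in which $\delta_0\to0$, $d/\ln^5K\to\infty$ and $T/(d\ln^2(K/\delta_0)\ln^2T)\to\infty$.*

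*(a) The best achievable $Q(\delta_0)$ on the hardest partition problem is*

$$(1+o(1))\sqrt{2dT}\Big(\sqrt{\ln\lceil K/d\rceil}+\sqrt{\ln(1/\delta_0)}\Big).$$

*(b) On the problem of Theorem 2, every algorithm attaining this value satisfies*

$$Q(\delta)\ge(1-o(1))\,\frac12\Big(\frac{s_\delta}{s_{\delta_0}}+\frac{s_{\delta_0}}{s_\delta}\Big)\sqrt{2dT}\,s_\delta$$

*whenever $\delta\to0$ and the right side is $o(T)$.*

*Proof.* Let $\varepsilon\to0$ sufficiently slowly. With $u=B/(s\sqrt{dT/2})$, we have

$$F_B(s)=\tfrac12(u+u^{-1})\sqrt{2dT}\,s.$$

Part (a) follows from Theorem 2 and from Theorem 1 with $B=s_{\delta_0}\sqrt{dT/2}$. In part (b), the same identity forces the budget in Theorem 2 to be $(1+o(1))s_{\delta_0}\sqrt{dT/2}$. Substituting this budget proves the claim. ∎

#### Small Dimensions

The system in [1] has $d=7$, which Theorem 2 does not cover. A standard two-environment argument (compare [12]) shows that the decay rate in Theorem 1 is still exact.

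**Theorem 3.** *For any $d\ge1$, take features $0,e_1,\dots,e_d$ and equal front-end delays. Suppose an algorithm has $\mathbb E_\theta R(T)\le B$ for every admissible $\theta$. If $B/(\varepsilon^2d)\le r\le T$, then some admissible $\theta$ satisfies*

$$\mathbb P_\theta\big(R(T)\ge(1-\varepsilon)r\big)\ge\exp\Big(-\frac{2Br/(dT)+\ln2}{1-\varepsilon}\Big).$$

*Proof.* See Appendix C. ∎

For a fixed problem and $\mu<1/2$, integrating Theorem 1 gives expected regret at most $(1+O(\varepsilon)+o(1))B$. Theorem 3 thus shows that the coefficient $d/2$ of $T^\mu\ln(1/\delta)$ cannot be reduced at this level of expected regret.

## 5 Related Work

**Deep Neural Network Partition.** The model and the bound (1) are from [1]. Wu et al. [13] study a cooperative multiuser version.

**Linear Bandits.** Optimism gives regret $\tilde O(d\sqrt T)$ [14]. For finite action sets, exponential weights gives expected regret $O(\sqrt{dT\log K})$ [15], and high-probability bounds of nearly this order appear in [2, Ch. 22] and [3]. Recent papers obtain $O(d\sqrt T)$ expected regret on compact action sets [16, 17], and the worst-case order for intermediate cardinalities under predictable losses [18]. These results concern the order of the expectation or of one quantile.

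**Regret Tails.** Gerchinovitz and Lattimore [12] prove high-probability lower bounds; see also [2, Ch. 17]. Fan and Glynn [19] show that asymptotically optimal algorithms have heavy regret tails. The closest work is by Simchi-Levi, Zheng and Zhu [4], who find the optimal powers of $T$ in the expectation–tail tradeoff and also treat linear bandits. Lee and Oh [20] give bounds for independent arms that hold uniformly in $\delta$. We therefore do not claim the exponents $1-\mu$ and $\mu$ as new. Our contribution is the exact family $F_B$, its attainability on every feature set, and the converse for entire quantile curves.

**Proof Techniques.** The algorithmic ingredients are credited in Section 3.2. The lower bound uses the truncated second-moment method from signal detection [21]. Its two-step change of measure follows the sphere-packing argument of channel coding, where a similar combination of square roots occurs for orthogonal signals [22].

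## 6 Conclusions

We replaced the regret bound of μLinUCB by a family of bounds that is optimal to leading order across confidence levels. The results concern a stationary environment, and the constants $C_\varepsilon$ have not been optimized for deployment. In small fixed dimensions, we determined the optimal tail decay rate, while the full tradeoff remains open.

## A Proof of Theorem 1

Put $\lambda=\ln(5/\delta)$. We will exclude five events, each of probability at most $e^{-\lambda}$.

Condition (2) gives $1/\gamma\le T$, so $M^2$ is at most a multiple of $\ln T$ depending only on $\varepsilon$. For sufficiently large $C_\varepsilon$, it follows that

$$\xi\le\varepsilon,\qquad\gamma\le\varepsilon^2,\qquad n_0\ge4d\rho^{-2}\ln(10K/\delta).$$

Sums over $t$ run over the frames after the warm-up, and $\mathbb E_t$ conditions on the history before frame $t$.

**Lemma 1** (Warm-up error). *With probability at least $1-\delta/5$, we have $|x_p^\top(\tilde\theta-\theta)|\le\rho$ for all $p$. On this event, $p^*\in\mathcal A$ and $\Delta_p\le4\rho$ for all $p\in\mathcal A$.*

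*Proof.* Let $A=\sum_{j\le n_0}u_ju_j^\top$ be the warm-up design matrix, with rank $d'\le d$. Put $h=\|x_p\|^2_{A^{-1}}$. Replacing $u_j$ by $x_p$ multiplies the determinant by

$$(1+h)(1-\|u_j\|^2_{A^{-1}})+(x_p^\top A^{-1}u_j)^2\le1 .$$

Summing over $j$, as in the classical exchange argument, gives $(1+h)(n_0-d')+h\le n_0$. Hence $h\le2d/n_0$.

The design is deterministic, so the error at $p$ is sub-Gaussian with variance parameter $h$. A union bound gives failure probability at most $2Ke^{-\rho^2n_0/(4d)}\le\delta/5$. On the complementary event, $|\tilde\Delta_p-\Delta_p|\le2\rho$ for all $p$, which proves the last claim. ∎

From now on we condition on a warm-up satisfying Lemma 1.

**Lemma 2** (Martingale deviation). *Let $X_t$ be bounded and adapted, with $\beta X_t\le c\le1$ for constants $\beta,c>0$. With probability at least $1-e^{-\lambda}$,*

$$\sum_t(X_t-\mathbb E_tX_t)\le\frac{(1+c)\beta}2\sum_t\mathbb E_tX_t^2+\frac\lambda\beta .$$

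*In particular, if $0\le X_t\le b$, then with the same probability*

$$\sum_tX_t\le(1+\varepsilon)\sum_t\mathbb E_tX_t+b\lambda/\varepsilon.\tag{3}$$

*Proof.* For $u\le c$, we have $e^u\le1+u+(1+c)u^2/2$. Thus the exponential of

$$\sum_t\Big[\beta(X_t-\mathbb E_tX_t)-\frac{(1+c)\beta^2}2\mathbb E_tX_t^2\Big]$$

has mean at most one. Apply Markov's inequality. For (3), take $c=\varepsilon$ and $\beta=\varepsilon/b$. ∎

**Lemma 3** (One-step bounds). *At each frame, the following hold.*

*(a) $P_i\|\bar x_i-\bar x\|^2_{V^{-1}}\le(1-P_i)/(1-\xi)$ and $\sum_p\pi_pv_{t,p}\le(1+O(\varepsilon))d$.*

*(b) $0\le\gamma v_{t,p}/2\le2\varepsilon$.*

*(c) Let $u$ be a difference of two convex combinations of active features, and put $Z(u)=u^\top V^{-1}x_{p_t}Y_t$. Then*

$$|Z(u)|\le\frac{2\varepsilon}\gamma,\qquad\mathbb E_tZ(u)^2\le(1+\varepsilon)\|u\|^2_{V^{-1}},$$

$$|\mathbb E_tZ(u)-u^\top(\theta-\tilde\theta)|\le\varepsilon\gamma\|u\|_{V^{-1}}.$$

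*Proof.* (a) Write $\bar x_i-\bar x=\sum_p\pi_ph_px_p$, where $h_p=\mathbf 1\{p\in\mathcal A_i\}/P_i-1$. We have $\sum_p\pi_ph_p^2=1/P_i-1$ and $V\succeq(1-\xi)V(\pi)$. Cauchy–Schwarz gives the first bound.

Next, $\sum_p\pi_p\|x_p-\bar x\|^2_{V^{-1}}\le d/(1-\xi)$, and

$$v_{t,p}\le(1+\varepsilon)\|x_p-\bar x\|^2_{V^{-1}}+\frac2\varepsilon\|\bar x_i-\bar x\|^2_{V^{-1}}.$$

Averaging gives at most $[(1+\varepsilon)d+2(m-1)/\varepsilon]/(1-\xi)$. Now use $m-1\le\varepsilon^2d$.

(b) Since $V\succeq\xi V(\nu)$, every active feature has $\|x_p\|^2_{V^{-1}}\le d/\xi$. Hence $v_{t,p}\le4d/\xi=4\varepsilon/(\gamma M)$.

(c) The same estimate gives $|Z(u)|\le2dM/\xi=2\varepsilon/\gamma$. Given $p_t$, the second moment of $Y_t$ is at most $1+\rho^2$. Its mean differs from $x_{p_t}^\top(\theta-\tilde\theta)$ by at most

$$\int_{M-1}^\infty2e^{-a^2/2}\,da\le\varepsilon\gamma .$$

Combine these facts with $\mathbb E_tx_{p_t}x_{p_t}^\top=V$. ∎

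By (b) and (c), $\gamma|g_{t,i}-\ell_{t,p}|\le3\varepsilon$ for $p\in\mathcal A_i$, so all weights stay positive. This magnitude bound does not require the warm-up to succeed.

Let $i^*$ be the group containing $p^*$. Put $\mathcal V=\sum_tv_{t,p^*}$ and $H'=H+3\ln(1/\varepsilon)$.

**Lemma 4** (Regret within a group). *For each fixed learning rate $\alpha$ in the grid, with probability at least $1-e^{-\lambda}$,*

$$\sum_t(g_{t,i^*}-\ell_{t,p^*})\le\frac{H'}\alpha+(1+O(\varepsilon))\frac\alpha2\mathcal V+O(\varepsilon)\Big(B+\frac\lambda\gamma\Big).$$

*Proof.* By the definition of $q$, step 9 preserves the total weight of each group. That total is at most $\varepsilon^{-1}\lceil K/(\varepsilon^2d)\rceil\le e^{H'}$.

With $r_t=g_{t,i^*}-\ell_{t,p^*}$, we therefore have $\sum_t\ln(1+\alpha r_t)\le H'$. Since $|\alpha r_t|\le3\varepsilon$,

$$\sum_tr_t\le\frac{H'}\alpha+(1+O(\varepsilon))\frac\alpha2\sum_tr_t^2 .$$

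The variable $r_t$ differs from $Z(\bar x_{i^*}-x_{p^*})$ by at most $3\varepsilon$. Lemma 3 gives

$$\mathbb E_tr_t^2\le(1+O(\varepsilon))v_{t,p^*}+O(\varepsilon).$$

Apply (3) to $r_t^2$ with $b=9\varepsilon^2/\gamma^2$, and use $\alpha\le\gamma$ and $\gamma T\le2B$. ∎

**Lemma 5** (Regret between groups). *With probability at least $1-e^{-\lambda}$,*

$$\sum_t\Big(\sum_iP_{t,i}g_{t,i}-g_{t,i^*}\Big)\le\frac2{\varepsilon\gamma}+O(\varepsilon)\Big(B+\frac\lambda\gamma\Big).$$

*Proof.* The variable $g_{t,i}$ differs from $Z(\bar x_i-\bar x)$ by at most $3\varepsilon$. By Lemma 3 and $\|x_{p_t}\|_{V^{-1}}^2\le d/\xi$,

$$P_ig_{t,i}^2\le5dM^2/\xi,\qquad\mathbb E_tP_ig_{t,i}^2\le5 .$$

In particular, $\kappa^2P_ig_{t,i}^2\le5\varepsilon^4\xi\le1/4$.

The follow-the-regularized-leader inequality [2, Ch. 28] bounds the left side of the lemma by

$$\frac{2\sqrt m}\kappa+\sum_{t,i}\ \sup_{P'\ge0}\left[(P_{t,i}-P')g_{t,i}-\frac{(\sqrt{P'}-\sqrt{P_{t,i}})^2}{\kappa\sqrt{P_{t,i}}}\right].$$

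Maximizing the quadratic in $\sqrt{P'}$ gives

$$\frac{\kappa P_{t,i}^{3/2}g_{t,i}^2}{1+\kappa\sqrt{P_{t,i}}\,g_{t,i}}\le2\kappa P_{t,i}^{3/2}g_{t,i}^2 .$$

Let $X_t$ be the sum of the right side over $i$. Since $\sum_i\sqrt{P_i}\le\sqrt m$,

$$\mathbb E_tX_t\le10\varepsilon\gamma d,\qquad X_t\le10\varepsilon^2dM\le10\varepsilon^2/\gamma.$$

Apply (3). ∎

We now combine the lemmas. Put $Z_t=Z(\bar x-x_{p^*})$ and $\bar R=\sum_{t,p}\pi_{t,p}\Delta_p$. The definition of $\ell$ and Lemma 3(c) give

$$\bar R\le\sum_t\Big(\sum_p\pi_{t,p}\ell_{t,p}-\ell_{t,p^*}\Big)+\sum_t(\mathbb E_tZ_t-Z_t)+\frac\gamma2\Big(\sum_{t,p}\pi_{t,p}v_{t,p}-\mathcal V\Big)+\varepsilon\gamma(T+\mathcal V).$$

Lemmas 4 and 5 bound the first sum. For fixed $0<\beta\le\gamma$, Lemma 2 bounds the second by $(1+O(\varepsilon))\beta\mathcal V/2+\lambda/\beta$. Lemma 3(a) bounds the total bonus. Thus

$$\bar R\le(1+O(\varepsilon))B+\frac{H'}\alpha+\frac\lambda\beta+\frac{2/\varepsilon+O(\varepsilon)\lambda}\gamma+\frac{\mathcal V}2\big(\alpha+\beta-\gamma+O(\varepsilon)\gamma\big).$$

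The last term is nonpositive if $\alpha+\beta\le(1-c_0\varepsilon)\gamma$, for an absolute constant $c_0$. Split $(1-(c_0+1)\varepsilon)\gamma$ between $\alpha$ and $\beta$ in the ratio $\sqrt{H'}:\sqrt\lambda$, and round $\alpha$ up to the grid. This choice is deterministic, and it gives

$$\frac{H'}\alpha+\frac\lambda\beta\le(1+O(\varepsilon))\frac{(\sqrt{H'}+\sqrt\lambda)^2}\gamma .$$

Finally, the warm-up costs at most $\varepsilon B$. Sampling from $\nu$ adds at most $4\rho\xi T=8\varepsilon B$ to the sum of conditional mean regrets. Applying (3) to $\Delta_{p_t}\le4\rho$ yields

$$R(T)\le\varepsilon B+(1+\varepsilon)(\bar R+8\varepsilon B)+4\varepsilon\lambda\le(1+O(\varepsilon))\Big(B+\frac{(s_\delta+C_\varepsilon)^2}\gamma\Big).$$

The five excluded events have total probability at most $\delta$. ∎

## B Proof of Theorem 2

We first build a problem in which a good point can be hidden inside a block of points. We then compare two confidence levels, and finally pass to all levels.

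Assume that $1/\varepsilon$ is a large integer, and define

$$p_0=\frac{\varepsilon^2}2,\qquad\zeta=\Big(\frac{p_0}6\Big)^2,\qquad\chi=\sqrt{2\ln(2/\zeta)},$$

$$C_1=\chi+\sqrt{\ln\frac4{\varepsilon^2\zeta}},\qquad C_2=C_1+\chi+\sqrt{\ln\frac6{p_0}},\qquad\delta(s)=e^{-((s-\sqrt H)_++C_2)^2}.$$

The problem has $m$ blocks, supported on disjoint coordinates.

- **Few points ($\sqrt H<C_1$).** Put $m=d$ and $k=1$. Block $i$ contains the single feature $e_i$.
- **Many points ($\sqrt H\ge C_1$).** Put $m=\varepsilon^{-4}$, $k=\lfloor d/m\rfloor-1$ and $N=\lfloor(K-1)/m\rfloor$. Each block contains the features $(1,-z_l)\in\mathbb R^{1+k}$, for the unit vectors $z_1,\dots,z_N$ of Lemma 6.

These points have front-end delay $0$. All remaining points are on-device points, with feature $0$ and front-end delay $1$. In both cases, $m\ge\varepsilon^{-4}$ and $(1-\varepsilon)d\le km\le d$.

**Lemma 6** (Choice of features). *Put $N_0=k/\varepsilon^2$ and $\Gamma'=\varepsilon^2k/(4\ln K)$. In the many-points case, there are unit vectors $z_l\in\mathbb R^k$ such that, whenever $0\preceq W\preceq\Gamma'I$ and $\operatorname{tr}W\le k$, at most $N_0$ indices satisfy $z_l^\top Wz_l>1+7\varepsilon$.*

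*Proof.* We use two Gaussian facts [23]. A standard Gaussian $k\times n$ matrix has expected operator norm at most $\sqrt k+\sqrt n$. An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/(2a^2)}$.

Draw independent standard Gaussian vectors $G_1,\dots,G_N$. For a set $J$ of $N_0$ indices, consider

$$\sup_W\Big(\sum_{l\in J}G_l^\top WG_l\Big)^{1/2}.$$

This function is $\sqrt{\Gamma'}$-Lipschitz. Its mean is at most $\sqrt k(\sqrt k+\sqrt{N_0})=(1+\varepsilon)\sqrt{kN_0}$. It therefore exceeds $(1+2\varepsilon)\sqrt{kN_0}$ with probability at most $K^{-2N_0}$.

There are at most $K^{N_0}$ sets $J$. The chi-square lower tail also gives $\min_l\|G_l\|\ge(1-\varepsilon)\sqrt k$, except with probability $Ke^{-\varepsilon^2k/4}$. All these bounds thus hold together for some realization.

Set $z_l=G_l/\|G_l\|$. The average of $z_l^\top Wz_l$ over any $N_0$ indices is at most $(1+2\varepsilon)^2/(1-\varepsilon)^2\le1+7\varepsilon$. ∎

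A *base environment* fixes the first coordinate of each block. In the many-points case, it also draws the other $k$ coordinates of each block once, independently, from $\mathcal N(0,\tau^2I)$. The variance may depend on the block. Write $\mathbb P_0$ for the resulting law.

To *plant an advantage $a$* at point $l$ of a block, add $az_l$ to those $k$ coordinates. In the few-points case, subtract $a$ from the block's coordinate. The chosen point's delay falls by $a$. No delay changes by more than $a$, and other blocks are unaffected.

Let $\Gamma=\Gamma_0\ln K$, where $\Gamma_0$ depends only on $\varepsilon$ and is chosen in Lemma 8. The assumption $d\ge C_\varepsilon\ln^5K$ ensures, in the many-points case, that

$$4\Gamma\le\Gamma',\qquad8\Gamma\ln K\sqrt{2/\Gamma'}\le\zeta.\tag{4}$$

**Lemma 7** (Hiding an advantage). *Fix a block and $n>0$. In the many-points case, suppose its variance satisfies $\tau^2\ge k/(4\Gamma n)$. Let $\mathcal E$ be an event about the actions, with $\mathbb P_0(\mathcal E)\ge p_0$, on which the block is played at most $n$ times. Put $\bar I=(1+7\varepsilon)n/k$.*

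*For every $s\ge0$, one can plant the advantage $a=s\sqrt{2/\bar I}$ at some point of the block so that $\mathcal E$ has probability at least $3\delta(s)$.*

*Proof.* Stop the interaction just before the block would be observed for the $(\lfloor n\rfloor+1)$-th time. The stopped history determines $\mathcal E$. We first treat the many-points case.

*Likelihood ratios.* Let $A$ be the sum of $z_lz_l^\top$ over the observed plays in the block, and put $\tilde A=A(I+\tau^2A)^{-1}$. After integrating out the Gaussian coordinates, the likelihood ratio for a shift $h$ is

$$L_h=\exp\big(h^\top Z-\tfrac12h^\top\tilde Ah\big).$$

Here $Z$ is $(I+\tau^2A)^{-1}$ times the sum of $-z_l$ multiplied by the observations, centered at the block's first coordinate. The algorithm's action probabilities cancel in this ratio.

Write $I_l=z_l^\top\tilde Az_l$ and $Z_l=z_l^\top Z$. Under the shift $a'z_l$, the ratio $L_{(a'+u)z_l}/L_{a'z_l}$ has mean one. Markov's inequality with $u=\pm\chi/\sqrt{\bar I}$ gives

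$$\mathbb P_{a'z_l}\big(I_l\le\bar I,\ |Z_l-a'I_l|>\chi\sqrt{\bar I}\big)\le\zeta.\tag{5}$$

This also holds for a history stopped earlier.

The matrix $W=(k/n)\tilde A$ has trace at most $k$ and satisfies $W\preceq4\Gamma I$. By Lemma 6, every history has at most $N_0$ indices with $I_l>\bar I$.

*An intermediate advantage.* Set

$$s_0=\min\{s,\sqrt H-C_1\},\qquad a_0=s_0\sqrt{2/\bar I},\qquad\Lambda=e^{(s_0+\chi)^2}.$$

Since $N/N_0\ge\varepsilon^2e^H/4$, the choice of $C_1$ gives $\Lambda N_0/N\le\zeta$. Define

$$\mathcal G_l=\{I_l\le\bar I,\ |Z_l-a_0I_l|\le\chi\sqrt{\bar I}\}.$$

On $\mathcal G_l$ we have $L_{a_0z_l}\le\Lambda$.

For a fixed $l$, stop additionally after an action is chosen but before its observation would make $I_l$ exceed $\bar I$. The matrix $\tilde A$ increases with $A$, so this stop occurs exactly when the original history has $I_l>\bar I$. Applying (5) to the shorter history gives

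$$\mathbb P_{a_0z_l}(I_l>\bar I)\le\zeta+\Lambda\,\mathbb P_0(I_l>\bar I).$$

Average over $l$ and use (5) once more. The variable

$$\bar L=\frac1N\sum_lL_{a_0z_l}\mathbf 1_{\mathcal G_l}$$

then satisfies $\mathbb E_0\bar L\ge1-3\zeta$.

*The second moment.* Fix a history and an index $l$. If $Wz_l\ne0$, apply Lemma 6 to $\Gamma'uu^\top$, where $u$ is the unit vector along $Wz_l$. For all but $N_0$ indices $l'$, (4) gives

$$a_0^2z_l^\top\tilde Az_{l'}\le2\ln K\cdot4\Gamma\sqrt{2/\Gamma'}\le\zeta .$$

If $Wz_l=0$, this holds for every $l'$. For pairs satisfying this inequality,

$$L_{a_0z_l}L_{a_0z_{l'}}\le e^\zeta L_{a_0(z_l+z_{l'})}.$$

For the other pairs, use $L_{a_0z_{l'}}\mathbf 1_{\mathcal G_{l'}}\le\Lambda$. Hence

$$\mathbb E_0\bar L^2\le e^\zeta+\Lambda N_0/N\le1+3\zeta.$$

It follows that $\mathbb E_0(\bar L-1)^2\le9\zeta$, so

$$\frac1N\sum_l\mathbb P_{a_0z_l}(\mathcal E\cap\mathcal G_l)=\mathbb E_0\bar L\mathbf 1_{\mathcal E}\ge p_0-3\sqrt\zeta=\frac{p_0}2 .$$

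*The full advantage.* Choose $l$ attaining at least this average. On $\mathcal G_l$,

$$\ln\frac{L_{az_l}}{L_{a_0z_l}}=(a-a_0)(Z_l-a_0I_l)-\frac{(a-a_0)^2}2I_l\ge-(s-s_0+\chi)^2 .$$

Since $s-s_0\le(s-\sqrt H)_++C_1$, the choice of $C_2$ gives $\mathbb P_{az_l}(\mathcal E)\ge3\delta(s)$.

In the few-points case, the likelihood ratio has the same scalar form, with $I_l$ equal to the number of observations. Thus $I_l\le n\le\bar I$. Take $s_0=0$. By (5), $\mathbb P_0(\mathcal E\cap\mathcal G_l)\ge p_0/2$, and the last step applies unchanged. ∎

**Lemma 8** (Two confidence levels). *Put $U=\sqrt{dT/2}$. If $1\le s_1\le b\le s_2$ and $U(b+s_2^2/b)\le T/10$, then for at least one $j\in\{1,2\}$,*

$$Q(\delta(s_j))\ge(1-O(\varepsilon))\,U(b+s_j^2/b).$$

*Proof.* *The base environment.* Let $t_1$ be the point of $[\varepsilon b,(1-\varepsilon)b]$ nearest to $s_1$, and let $t_2=\max\{s_2,(1+\varepsilon)b\}$. Then $|t_j-s_j|\le\varepsilon b$. Define

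$$y_2=\frac{b^2-t_1^2}{t_2^2-t_1^2},\qquad y_1=1-y_2,\qquad\phi_j=\frac{y_jt_j^2}{b^2},\qquad n_j=\frac{b^2T}{t_j^2m},\qquad\Delta=\frac{U(t_2^2-t_1^2)}{bT}.$$

We have $\phi_1+\phi_2=1$, $y_1\ge\varepsilon$, $\phi_1\ge\varepsilon^3$ and $n_j\le\varepsilon^2T$.

Put $\lfloor\phi_1m\rfloor\ge(1-\varepsilon)\phi_1m$ blocks in class 1, with first coordinate $0$. Put the others, at least $\phi_2m$ blocks, in class 2, with first coordinate $\Delta$. In the many-points case, give class $j$ the variance $\tau_j^2=k/(\Gamma n_j)$.

We will apply Lemma 7 with $s=s_1$ or $s=s_2$. Except with probability $\delta(s)$, the Gaussian coordinates change every delay in class $j$ by at most

$$\omega_j=\tau_j\sqrt{2\ln(2K/\delta(s))}.$$

We have $T\tau_j\le\sqrt{2/\Gamma}\,Ut_j/b$ and $\ln(1/\delta(s))\le(s+C_2)^2$. Since $s\ge1$, we can choose $\Gamma_0$, depending only on $\varepsilon$, so that

$$T\omega_j\le\varepsilon^2Ut_js/b.\tag{6}$$

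In the few-points case, put $\omega_j=0$. All regret estimates below are on the event that these bounds hold.

Let $Y$ be the fraction of frames spent outside class 1. The hypothesis gives $\Delta\le1$, so an on-device frame has delay at least $\Delta$. We consider two cases.

*(1) Suppose $\mathbb P_0(Y\ge y_2)\ge1/2$.* On this event, class 1 blocks receive at most $n_1/(1-\varepsilon)$ plays on average. At least an $\varepsilon$ fraction of them receive at most $n=n_1/(1-\varepsilon)^2$ plays. Thus, for some fixed block, the event that $Y\ge y_2$ and the block receives at most $n$ plays has probability at least $\varepsilon/2$.

Apply Lemma 7 with $s=s_1$. The planted advantage satisfies $aT=(1-O(\varepsilon))\,2Us_1t_1/b$. By (6), $\omega_2\le\varepsilon\Delta$ and $T\omega_1\le\varepsilon^2Ub$. Comparing with the planted point gives

$$\begin{aligned}R(T)&\ge y_2T(\Delta-\omega_2)+a(T-n)-2T\omega_1\\&\ge\frac Ub\big(b^2-t_1^2+2s_1t_1-O(\varepsilon)b^2\big)\\&\ge(1-O(\varepsilon))\,U(b+s_1^2/b).\end{aligned}$$

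*(2) Suppose $\mathbb P_0(Y<y_2)\ge1/2$.* For some $r\in\{\varepsilon,2\varepsilon,\dots,1\}$, the event $(r-\varepsilon)y_2\le Y<ry_2$ has probability at least $\varepsilon/2$. On it, class 2 blocks receive at most $rn_2$ plays on average.

Put $\bar r=\max\{r,1/4\}$ and $n=\bar rn_2/(1-\varepsilon)$. For some fixed class 2 block, the intersection of this event with the event that the block receives at most $n$ plays has probability at least $p_0$.

Apply Lemma 7 with $s=s_2$. Now $aT=(1-O(\varepsilon))\,2Ut_2^2/(b\sqrt{\bar r})$, and

$$\begin{aligned}R(T)&\ge a(T-n)-(1-Y)T\Delta-2T\omega_2\\&\ge\frac Ub\Big(\frac{2t_2^2}{\sqrt{\bar r}}-(t_2^2-t_1^2)+r(b^2-t_1^2)-O(\varepsilon)t_2^2\Big).\end{aligned}$$

Use $2/\sqrt{\bar r}\ge3-r$ and $t_2^2\ge b^2-t_1^2$. The bracket is at least $b^2+t_2^2-O(\varepsilon)t_2^2$, which gives the required bound for $j=2$.

*Fixing the parameter.* In both cases,

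$$\Delta+a+\omega_2\le\frac{7Us_2^2}{bT}\le1,$$

so the parameter is admissible whenever the Gaussian bounds hold. The regret bound and the Gaussian bounds hold together with probability at least $2\delta(s)$. By averaging, some fixed admissible parameter gives the regret bound with probability greater than $\delta(s)$. ∎

It remains to find one budget for all confidence levels. Write the factor in Lemma 8 as $1-c\varepsilon$, and put

$$q(s)=\frac{Q(\delta(s))}{1-c\varepsilon},\qquad\mathcal S=\{s\ge1:q(s)<T/10\}.$$

The function $q$ is nondecreasing. Lemma 8 with $s_1=s_2=b=s$ gives $q(s)\ge2Us$ for $1\le s\le T/(20U)$. This range is nonempty because $T\ge200d$. At its right endpoint $q(s)\ge T/10$, so the range contains $\mathcal S$.

For $s\in\mathcal S$, the set

$$J_s=\{b>0:\ U(b+s^2/b)\le q(s)\}$$

is therefore a compact interval containing $s$.

Suppose $J_{s_1}$ and $J_{s_2}$ were disjoint, with $s_1<s_2$. Choose $b$ just below the left endpoint of $J_{s_2}$. Then $s_1<b<s_2$, the number $b$ belongs to neither interval, and $U(b+s_2^2/b)<T/10$. This contradicts Lemma 8.

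The intervals thus intersect pairwise, and hence have a common point $b$. If $\mathcal S$ is empty, take any $b>0$. With $B=Ub$, we obtain

$$Q(\delta(s))\ge(1-c\varepsilon)\min\{F_B(s),T/10\}\qquad\text{for all }s\ge1 .$$

For $\delta\le e^{-(C_2+1)^2}$, take $s=s_\delta-C_2$. Then $s\ge1$ and $\delta(s)=\delta$, which proves the theorem. ∎

## C Proof of Theorem 3

Put $\Delta=r/T$ and $\theta_0=(\Delta,\dots,\Delta)$. On-device processing is optimal, and every other point has gap $\Delta$. Hence the number $N_i$ of plays of some point $e_i$ satisfies

$$\mathbb E_{\theta_0}N_i\le\frac B{d\Delta}\le\varepsilon^2T.$$

The event $\mathcal E=\{N_i\le\varepsilon T\}$ therefore has probability at least $1-\varepsilon$ under $\theta_0$.

Obtain $\theta$ by changing coordinate $i$ to $-\Delta$. This parameter is admissible, and its regret on $\mathcal E$ is at least $(1-\varepsilon)r$. The chain rule for relative entropy gives

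$$\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_\theta)=2\Delta^2\,\mathbb E_{\theta_0}N_i\le\frac{2Br}{dT}.$$

By data processing, the left side is at least $(1-\varepsilon)\ln(1/\mathbb P_\theta(\mathcal E))-\ln2$. Rearranging proves the theorem. ∎
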